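# How Many Summands Does Gaussian-Copula Correlation Matching Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Gaussian copula with parameter $\rho$, the rank correlation $r(\rho)$ of two discrete unbounded marginals is a double series of bivariate normal integrals. Existing methods with error guarantees truncate this series. For two Pareto($\alpha$) marginals and accuracy $\delta$, they keep on the order of $\delta^{-1/(\alpha-1)}$ summands. We determine how far the number of summands can be reduced when accuracy $\delta$ is required at every $\rho$. After reweighting, $O(\log^2(1/\delta))$ summands suffice, with a constant independent of the marginals. This order is optimal: a fixed pair, consisting of a Pareto distribution and a small perturbation of it, needs that many summands for all small $\delta$, even with arbitrary integration limits and arbitrary real weights. When one marginal is continuous, the optimal worst-case number of summands of the corresponding type has order $\log(1/\delta)$. For the product-moment correlation, the worst case over marginals of finite variance has order $1/\delta$, while a bound on a standardized moment of order above two restores $O(\log^2(1/\delta))$.

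Keywords: Gaussian copula; correlation matching; unbounded discrete distribution; truncation; nonlinear approximation; lower bound.

## 1 Introduction

Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho$, and let $F_1,F_2$ be non-degenerate distribution functions. The NORTA construction (Cario and Nelson, 1997) sets $X_k=F_k^{-1}(\Phi(Z_k))$, where $\Phi$ is the standard normal distribution function. It is fitted by adjusting $\rho$ until the rank correlation $r(\rho)=\operatorname{Corr}(F_1(X_1),F_2(X_2))$, or the product-moment correlation $r_{\mathrm L}(\rho)=\operatorname{Corr}(X_1,X_2)$, reaches a target.

Suppose that $F_k$ has masses $p_{k,i}>0$ on the positive integers. Put $z_{k,i}=\Phi^{-1}(F_k(i))$ and $\bar\Phi_\rho(x,y)=\mathbb P(Z_1>x,Z_2>y)$. Then $r$ is an affine function of the mean product

$$
g(\rho)=\mathbb E[F_1(X_1)F_2(X_2)]=\text{const}+\sum_{i,j\ge1}p_{1,i+1}\,p_{2,j+1}\,\bar\Phi_\rho(z_{1,i},z_{2,j}). \tag{1}
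$$

Avramidis et al. (2009) cut this series at fixed quantiles. Channouf and L'Ecuyer (2009) do likewise in the *mixed* problem, where $F_2$ is continuous. Avramidis (2011) bounds the truncation error at every $\rho$, measures work by the number of summands kept, and chooses the cut to make that number small. For accuracy $\delta$, the cut falls at tail probabilities of order $\sqrt\delta$ in the discrete problem and of order $\delta$ in the mixed one. With Pareto($\alpha$) masses, proportional to $i^{-\alpha}$, both leave on the order of $\delta^{-1/(\alpha-1)}$ summands. That paper asks whether large scale parameters can be handled more efficiently, and whether the approach extends to $r_{\mathrm L}$.

We ask how few summands any such approximation can have. A *$w$-term formula* is a function

$$
S(\rho)=c_0+\sum_{k=1}^{w}c_k\,\bar\Phi_\rho(x_k,y_k) \tag{2}
$$

with arbitrary real *weights* $c_k$ and *nodes* $(x_k,y_k)$. Let $w_\delta(f)$ be the least $w$ for which some such formula is within $\delta$ of $f$ on all of $[-1,1]$. For $f=r$, this means that every solution of $S(\rho)=r^*$, whatever the target $r^*$, has error at most $\delta$. Truncation and the pooling of support points both produce formulas of this kind.

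We first prove that $w_\delta(r)=O(\log^2(1/\delta))$ uniformly over all marginals, so neither tails nor scale parameters affect the bound. A truncation of (1) with $n_1n_2$ summands can be compressed to this length in time nearly linear in $n_1+n_2$.

Our principal result is the matching lower bound. We construct one pair of marginals, a Pareto distribution and a small perturbation of it, with $w_\delta(r)\ge c\log^2(1/\delta)$ for all small $\delta$. We also settle the two companion problems. The worst-case orders are as follows.

| Problem | Truncation (Avramidis, 2011), Pareto($\alpha$) | Optimal, worst case over marginals |
|---|---|---|
| Rank, discrete | $\delta^{-1/(\alpha-1)}$ | $\log^2(1/\delta)$ |
| Rank, mixed (summands as in Section 4) | $\delta^{-1/(\alpha-1)}$ | $\log(1/\delta)$ |
| Product-moment, finite variances | not treated | $1/\delta$ |

Other approaches to correlation matching use Taylor series (Xiao, 2016) or interpolation (Yoon et al., 2021). We know of no earlier lower bound for (2). The closest results lie in approximation theory. Squared-logarithmic counts are known for exponential sums (Braess and Hackbusch, 2005), and Darrow (2026) finds sharp constants for signed sums of exponentials and of univariate Gaussians. Gao et al. (2010) show that bounded Laplace transforms have metric entropy of order $\log^3(1/\delta)$ in $L^2[0,1]$; we adapt their sampling grid and their use of Cauchy's determinant. Our upper bounds use moment matching, a standard tool for mixtures (see Ma et al., 2024).

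These results do not give our main lower bound, for two reasons. Differentiating (2) leads to kernels $e^{-at-b/t}$ with both $a$ and $b$ free. Also, the target is not an arbitrary mixture, because the weights in (1) are determined by its nodes. We handle the first point by a reduction to the sign-pattern method of Warren (1968), and the second by perturbing a marginal at random.

Section 2 proves the upper bound for general marginals. Sections 3, 4 and 5 treat the discrete, mixed and product-moment problems in turn.

## 2 General Marginals

Throughout, $0<\delta<1/2$. The letters $c,C$ denote positive constants that may change between occurrences; they are absolute unless stated otherwise. We write $\phi=\Phi'$, $\bar\Phi=1-\Phi$ and

$$
v(x)=\sqrt{\Phi(x)\bar\Phi(x)}\asymp(1+|x|)^{-1/2}e^{-x^2/4}.
$$

Both $r$ and $r_{\mathrm L}$ have the form $\operatorname{Corr}(h_1(Z_1),h_2(Z_2))$ with $h_k$ non-decreasing. Let $\sigma_k^2$ be the variance of $h_k(Z_k)$, and define the measure $\nu_k(\mathrm dx)=v(x)\,\mathrm dh_k(x)/\sigma_k$. Hoeffding's covariance identity (Lehmann, 1966, Lemma 2) gives

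$$
\operatorname{Corr}(h_1(Z_1),h_2(Z_2))=\iint G_{x,y}(\rho)\,\nu_1(\mathrm dx)\nu_2(\mathrm dy),\qquad
G_{x,y}(\rho)=\frac{\bar\Phi_\rho(x,y)-\bar\Phi(x)\bar\Phi(y)}{v(x)v(y)}. \tag{3}
$$

The kernel is the correlation of two indicators, so Mehler's expansion reads

$$
G_{x,y}(\rho)=\sum_{j\ge1}\beta_j(x)\beta_j(y)\rho^j,\qquad \sum_{j\ge1}\beta_j(x)^2=1. \tag{4}
$$

We often use the variables $s$ and $t$ given by $\rho=\tanh(s/2)$ and $t=e^s$, and a dot denotes $\mathrm d/\mathrm ds$. The strip $|\operatorname{Im}s|<\pi/2$ corresponds to the disc $|\rho|<1$. By (4), $G_{x,y}$ is analytic and bounded by one there. The $\rho$-derivative of $\bar\Phi_\rho(x,y)$ is the bivariate normal density, and changing variables gives

$$
\frac{\mathrm d}{\mathrm ds}\bar\Phi_\rho(x,y)=\frac{E_t(x,y)}{4\pi\cosh(s/2)},\qquad E_t(x,y)=e^{-a(1+t)-b(1+1/t)}, \tag{5}
$$

where $a=(x-y)^2/8$ and $b=(x+y)^2/8$.

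Put $\ell(x)=\log(1+|x|)$ and $u=(1+\max(|x|,|y|))e^{-|s|/2}$. We have $a+b=(x^2+y^2)/4$ and $at+b/t\ge(a+b)e^{-|s|}\ge u^2/8-1/4$. Therefore

$$
0\le\dot G_{x,y}\le Cue^{-u^2/8}\le C\exp\Big(-\Big|\tfrac{|s|}{2}-\max(\ell(x),\ell(y))\Big|\Big). \tag{6}
$$

The next lemma shows that a rank correlation varies only near a bounded number of points on the $s$-axis, even when the marginals are nearly degenerate.

**Lemma 1** *For the rank correlation of any non-degenerate marginals, $\nu_k(\mathbb R)\le C$, and there are reals $s_1,\dots,s_8$ such that $0\le\dot r\le C\sum_{i}e^{-|s-s_i|/2}$ for all $s$.*

Proof. Consider one marginal $F$, so that $h=Q\circ\Phi$ with $Q=F\circ F^{-1}$. Let $q_-,q_+\le1/2$ be the probabilities strictly below and strictly above the median $F^{-1}(1/2)$. Then $Q(u)\ge u$ everywhere, and $Q\le q_-$ on $(0,q_-)$. Also $Q\le1-q_+$ on $(0,1-q_+]$, with equality on $(q_-,1-q_+]$.

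For independent uniforms $U,U'$, we have $\sigma^2=\mathbb E[(Q(U')-Q(U))^2;\,U<U']$. The events $\{U<q_-,\,U'>3/4\}$ and $\{U<1/2,\,U'>1-q_+/2\}$ give

$$
\sigma^2\ge q_-/64,\qquad\sigma^2\ge q_+^3/16.
$$

The measure $\mathrm dh$ has a part of mass at most $1$ on $x\le x_-=\Phi^{-1}(q_-)$. The rest has mass at most $q_+$ and lies on $x\ge x_+=\Phi^{-1}(1-q_+)$. If $q_\pm=0$, that part is absent and we set $x_\pm=0$. Split $\nu=\nu^-+\nu^+$ accordingly. For $|x|\ge|x'|$ we have $v(x)e^{\ell(x)}\le Cv(x')e^{\ell(x')}$, and $v(x_\pm)\le\sqrt{q_\pm}$ for each part that is present. Hence

$$
\int e^{|\ell(x)-\ell(x_\pm)|}\,\nu^\pm(\mathrm dx)\le C\max\big(q_-^{1/2},q_+^{3/2}\big)/\sigma\le C.
$$

In particular, $\nu(\mathbb R)\le C$. Integrating (6) against the four products $\nu_1^\pm\times\nu_2^\pm$ gives the second claim, with the points $\pm2\max(\ell(x_{1,\pm}),\ell(x_{2,\pm}))$. □

We use Richter's theorem (Richter, 1957; see also Bayer and Teichmann, 2006). Given a finite measure and $m$ integrable functions on a measurable space, there is a positive measure on at most $m$ points that gives these functions the same integrals.

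**Proposition 2** *For all non-degenerate marginals, $w_\delta(r)\le C\log^2(1/\delta)$. The weights $c_1,\dots,c_w$ can be taken positive and, in the setting of (1), the nodes can be chosen among those of (1).*

Proof. By Lemma 1, there is a union $W$ of $O(\log(1/\delta))$ closed unit intervals on the $s$-axis such that $\int_{\mathbb R\setminus W}\dot r\,\mathrm ds\le\delta/2$. Put $\nu=\nu_1\times\nu_2$, and choose $m=O(\log(1/\delta))$ with $2^{2-m}\nu(\mathbb R^2)\le\delta/2$. Apply Richter's theorem to the following functions of $(x,y)$:

- the constant $1$ and the two values $G_{x,y}(\pm1)$;
- the first $m$ Taylor coefficients of $G_{x,y}$, in the variable $s$, at the center of each unit interval.

In the setting of (1), apply it on the set of atoms of $\nu$. We obtain a measure $\tilde\nu$ with $O(\log^2(1/\delta))$ atoms, and $S=\int G\,\mathrm d\tilde\nu$ has the form (2).

By Cauchy's estimate on discs of radius one, each Taylor remainder is at most $2^{1-m}$ on its interval. Thus $|S-r|\le\delta/2$ on $W$, and $S=r$ at $s=\pm\infty$. On a component of $\mathbb R\setminus W$, both functions are non-decreasing, they differ by at most $\delta/2$ at the ends, and $r$ increases by at most $\delta/2$. Hence $|S-r|\le\delta$ there. □

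The lower bounds will use derivatives. Since the weights in (2) are unrestricted, closeness of functions does not by itself give closeness of derivatives. The following substitute is enough.

**Lemma 3** *Let $f$ and $S$ be twice differentiable on an interval, with $|f-S|\le\epsilon^2$ and $|f''|\le1$. Suppose the interval splits into $m$ subintervals on each of which $S'$ is monotone. Then $|f'-S'|\le3\epsilon$ outside a set of measure at most $2m\epsilon$.*

Proof. At a point farther than $\epsilon$ from the ends of its subinterval, $S'$ lies between the forward and backward difference quotients of $S$ with step $\epsilon$. Each quotient is within $2\epsilon+\epsilon/2$ of $f'$. □

## 3 The Discrete Problem

### 3.1 Preliminaries

In this section the marginals are as in (1). Define

$$
H(t)=4\pi\cosh(s/2)\,\dot g=\sum_{i,j\ge1}p_{1,i+1}\,p_{2,j+1}\,E_t(z_{1,i},z_{2,j}). \tag{7}
$$

By (5), $0\le H\le1$, $|\dot H|\le1$ and $|\ddot g|\le1$. Moreover $g=\text{const}+\sigma_1\sigma_2r$ with $\sigma_1\sigma_2\le1$, so $w_\delta(g)\le w_\delta(r)$.

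For an integer $n\ge6$, put $N=n^2$ and

$$
\mathcal D=\{2^jm:\ 0\le j<n,\ n\le m<2n\}.
$$

Its elements $d_1<\dots<d_N$ lie in $[n,n2^n)$ and satisfy $\log(d_{j+1}/d_j)\ge1/(3n)$. All of them divide $D=2^n\operatorname{lcm}(1,\dots,2n)$, and $D\le e^{Cn}$ by Chebyshev's estimate. We will sample $H$ on a multiple of $\mathcal D$. The spacing lets us vary the samples independently, and the divisibility makes the samples of a formula polynomial in suitable parameters.

Below, $\|\cdot\|$ is the maximum norm or its operator norm. Powers of $N$ are absorbed into $e^{Cn}$.

**Lemma 4** *There are $\lambda_1,\dots,\lambda_N\in[2^{-n},C]$ such that the matrix $\mathbf M=(e^{-\lambda_ld})_{d\in\mathcal D,\,l\le N}$ satisfies $\|\mathbf M^{-1}\|\le e^{Cn}$.*

Proof. Put $\mathbf e(\lambda)=(e^{-\lambda d})_{d\in\mathcal D}$ and $\boldsymbol\Gamma=\int_0^\infty\mathbf e\mathbf e^{\mathsf T}\mathrm d\lambda=(1/(d_i+d_j))_{i,j}$. Cauchy's determinant formula gives

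$$
(\boldsymbol\Gamma^{-1})_{ii}=2d_i\prod_{j\ne i}\Big(\frac{d_i+d_j}{d_i-d_j}\Big)^2\le2d_i\prod_{k\ge1}\coth^4\frac{k}{6n}\le e^{Cn},
$$

because $\log\coth$ is decreasing and integrable on $(0,\infty)$. Taking the trace shows that the least eigenvalue of $\boldsymbol\Gamma$ is at least $e^{-Cn}$. For every vector $\mathbf u$, it follows that

$$
e^{-Cn}\|\mathbf u\|^2\le\int_0^\infty(\mathbf u\cdot\mathbf e(\lambda))^2\,\mathrm d\lambda\le N\|\mathbf u\|\sup_{\lambda\ge0}|\mathbf u\cdot\mathbf e(\lambda)|.
$$

Choose $\lambda_l\ge0$ to maximize $|\det\mathbf M|$. The maximum is positive by linear independence, and it is attained because $\mathbf e(\lambda)\to0$ as $\lambda\to\infty$. By Cramer's rule, each $\mathbf e(\lambda)$ is a combination of the columns with coefficients in $[-1,1]$. The supremum above is therefore at most $N\|\mathbf M^{\mathsf T}\mathbf u\|$, which proves $\|\mathbf M^{-1}\|\le e^{Cn}$.

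In particular, each column norm $e^{-\lambda_ln}$ is at least $e^{-Cn}$, so $\lambda_l\le C$. Finally, add $2^{-n}$ to every $\lambda_l$. This multiplies each row by a factor in $[e^{-n},1]$. □

### 3.2 Counting the Short Formulas

We first bound the oscillation of a formula by the Wronskian method of Voorhoeve and van der Poorten (1975); see also Koiran et al. (2015) and Binyamini et al. (2026).

**Lemma 5** *If $S$ is a $w$-term formula with $w\ge1$, the $s$-axis splits into at most $4w^4$ intervals on each of which $\dot S$ is monotone.*

Proof. By (5), $t(1+t)\cosh(s/2)\,\ddot S$ is a sum of $w$ functions $f_k(t)=P_k(t)e^{-a_kt-b_k/t}$, where $P_k$ is a polynomial of degree at most $3$. We may assume that the sum is not identically zero. After relabeling, it is a nontrivial combination of linearly independent $f_1,\dots,f_m$ with $m\le w$.

By induction, the $i$-th derivative of $f_k$ is $t^{-2i}e^{-a_kt-b_k/t}$ times a polynomial of degree at most $3+2i$. The Wronskian of $f_1,\dots,f_j$ is thus a positive function times a polynomial of degree at most $j^2+2j$. That polynomial is nonzero, since the $f_k$ are analytic and independent. So these $m$ Wronskians have at most $3w^3$ positive zeros in total.

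On an interval where none of them vanishes, a nontrivial combination of $f_1,\dots,f_m$ has at most $m-1$ zeros (Pólya, 1922). Hence $\ddot S$ has at most $3w^3+(3w^3+1)(w-1)<4w^4$ zeros. □

**Lemma 6** *Let $1\le w\le N/3$, $T\ge1$ and $0<\epsilon<1$. There is a set $\mathcal N\subset[0,1]^N$ of at most $(e^{Cn}/\epsilon)^{3w}$ points, not depending on the marginals, with the following property. If $w_{\epsilon^2}(r)\le w$, then the vector $\mathbf H=(H(Td))_{d\in\mathcal D}$ is within $e^{Cn}\sqrt T\,\epsilon$ of $\mathcal N$.*

Proof. Consider the following polynomials in the $3w$ real variables $A_k,B_k,c'_k$:

$$
P_d=\sum_{k=1}^wc'_kA_k^{d}B_k^{D/d},\qquad d\in\mathcal D.
$$

For each value of the variables, clip every $P_d$ to $[0,1]$ and round it down to a multiple of $\epsilon$. Let $\mathcal N$ be the set of resulting vectors. Such a vector is determined by the signs of the polynomials $P_d-i\epsilon$, for integers $0\le i\le1/\epsilon$. There are between $N$ and $2N/\epsilon$ of these, each of degree at most $2D+1$.

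Any $m$ real polynomials of degree at most $\Delta$ in $k\le m$ variables have at most $(8e\Delta m/k)^k$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; for this form, see Goldberg and Jerrum, 1995). This gives the bound on $|\mathcal N|$.

Now let $S$ be a $w$-term formula within $\epsilon^2$ of $g$. We may assume that $9Nw^4\epsilon\le1$, since otherwise the asserted distance exceeds one. By Lemmas 3 and 5, $|\dot g-\dot S|\le3\epsilon$ outside a set of measure at most $8w^4\epsilon$. Hence there is $\theta\in[0,9Nw^4\epsilon]$ for which all $N$ points $s=\theta+\log(Td)$ avoid that set.

Put $\tau=Te^\theta$. By (5), at these points $4\pi\cosh(s/2)\dot S=P_d$, where

$$
c'_k=c_ke^{-a_k-b_k},\qquad A_k=e^{-a_k\tau},\qquad B_k=e^{-b_k/(\tau D)}.
$$

Since $\cosh(s/2)\le e^{Cn}\sqrt T$ there and $|\dot H|\le1$, we obtain $|H(Td)-P_d|\le\theta+e^{Cn}\sqrt T\epsilon$. Clipping does not increase this distance, and rounding adds at most $\epsilon$. □

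### 3.3 Lower Bound for the Rank Correlation

We now show that Proposition 2 is sharp, already for one fixed pair of marginals.

**Proposition 7** *Let $\alpha>1$ and $\gamma\ge1$, and let $F_2$ be the Pareto distribution with masses $p_i=i^{-\alpha}/\zeta(\alpha)$, $i\ge1$. There are a distribution $F_1$ on the positive integers and a constant $c=c(\alpha,\gamma)>0$ such that $|p_{1,i}/p_i-1|\le i^{-\gamma}$ for all $i$, and*

$$
w_\delta(r)\ge c\log^2(1/\delta)\quad\text{for all sufficiently small }\delta.
$$

Proof. We will choose large constants $K_1$ and then $K_2\ge K_1$. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$.

*Step 1: a random marginal.* Write $z_j=\Phi^{-1}(F_2(j))$. For $n\ge6$, *block $n$* consists of the indices $i=2^n+l$ with $1\le l\le N=n^2$. Distinct blocks are disjoint and non-adjacent. For $i$ in block $n$,

$$
p_{i+1}\ge e^{-Cn},\qquad z_i^2\le Cn,\qquad|z_j-z_i|\ge p_{i+1}\quad(j\ne i), \tag{8}
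$$

where the last bound uses $\phi\le1$. Within this block, take $\lambda_l$ from Lemma 4, put $T=e^{K_1n}$ and $\kappa=e^{-K_2n}$, and define

$$
x_i=z_i-\xi_l+\eta_l,\qquad\xi_l=\sqrt{8\lambda_l/T}.
$$

The $\eta_l$ are uniform on $[0,\kappa]$, independently within and across blocks. Outside the blocks, put $x_i=z_i$. Set $F_1(i)=\Phi(x_i)$.

In block $n$ we have $|x_i-z_i|\le Ce^{-K_1n/2}$. If $K_1$ is large in terms of $\alpha$ and $\gamma$, then for every outcome $F_1$ is a distribution function with $|p_{1,i}/p_i-1|\le i^{-\gamma}$ and $p_{1,i}\ge p_i/2$. Likewise, $|x_i-z_j|\ge p_{i+1}/2$ for $j\ne i$.

*Step 2: the Jacobian.* Fix $n$, condition on the other blocks, and regard $\mathbf H=(H(Td))_{d\in\mathcal D}$ as a function of $\boldsymbol\eta\in[0,\kappa]^N$. With $\Psi_t(x)=\sum_jp_{j+1}E_t(x,z_j)$, equation (7) becomes

$$
H(t)=\sum_i\big(\Phi(x_{i+1})-\Phi(x_i)\big)\Psi_t(x_i).
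$$

Consequently,

$$
\frac{\partial H(t)}{\partial x_i}=p_{1,i+1}\Psi_t'(x_i)+\phi(x_i)\big(\Psi_t(x_{i-1})-\Psi_t(x_i)\big). \tag{9}
$$

For $t\ge1$, (5) gives $0\le\Psi_t\le1$, $|\Psi_t'|\le C\sqrt t$ and $|\Psi_t''|\le Ct$. Thus the last term of (9) is $O(1)$, and all second partial derivatives of $H(t)$ in the $x_i$ are $O(t)$.

We evaluate (9) at $\boldsymbol\eta=\mathbf 0$, $i=2^n+l$ and $t=Td$, using

$$
\partial_xE_t(x,y)=\tfrac14(y-x)(1+t)E_t(x,y)-\tfrac14(x+y)(1+1/t)E_t(x,y).
$$

The second term is $O(1)$, and the first is at most $1/|x-y|$ in absolute value. By (8), the indices $j\ne i$ therefore contribute $O(e^{Cn})$ to $\Psi_t'(x_i)$. For $j=i$,

$$
E_t(z_i-\xi_l,z_i)=e^{-\lambda_ld}\big(e^{-z_i^2/2}+O(n/\sqrt T)\big),\qquad\tfrac14\xi_l(1+t)=d\sqrt{\lambda_lT/2}+O(1).
$$

Hence the Jacobian $\mathbf J$ of $\mathbf H$ at $\mathbf 0$ has entries

$$
J_{d,l}=\sqrt T\,d\,e^{-\lambda_ld}\,\omega_l+O(e^{Cn}),\qquad\omega_l=p_{1,i+1}\,p_{i+1}\,e^{-z_i^2/2}\sqrt{\lambda_l/2}\ \ge e^{-Cn}.
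$$

The leading part is $\sqrt T\operatorname{diag}(d)\,\mathbf M\operatorname{diag}(\omega_l)$. By Lemma 4, $\|\mathbf J\mathbf u\|\ge(\sqrt Te^{-Cn}-e^{Cn})\|\mathbf u\|$ for all $\mathbf u$. We now fix $K_1$ so large that $\|\mathbf J^{-1}\|\le1$ for every $n\ge6$.

*Step 3: short formulas are unlikely.* Apply Lemma 6 with $\epsilon=\kappa^2$ and $w=\lfloor N/36\rfloor$. There is a constant $C_1$, independent of $K_2$, such that the distance in that lemma is at most $e^{C_1n}\kappa^2$ and, by Taylor's theorem,

$$
\|\mathbf H(\boldsymbol\eta)-\mathbf H(\mathbf 0)-\mathbf J\boldsymbol\eta\|\le e^{C_1n}\kappa^2.
$$

Suppose $\mathbf H(\boldsymbol\eta)$ is within $e^{C_1n}\kappa^2$ of a given point. Since $\|\mathbf J^{-1}\|\le1$, this confines $\boldsymbol\eta$ to a cube of side $4e^{C_1n}\kappa^2$, which has conditional probability at most $(4e^{C_1n}\kappa)^N$.

Fix $K_2$ so large that $4e^{C_1n}\kappa\le\kappa^{1/2}$ and $|\mathcal N|\le\kappa^{-9w}$ for all $n\ge6$. Then $\mathbf H$ is within $e^{C_1n}\kappa^2$ of $\mathcal N$ with probability at most

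$$
\kappa^{-9w+N/2}\le\kappa^{N/4}=e^{-K_2n^3/4}.
$$

These probabilities are summable. By the Borel–Cantelli lemma and Lemma 6, almost every $F_1$ satisfies $w_{\delta_n}(r)>n^2/36$ for all large $n$, where $\delta_n=e^{-4K_2n}$. For $\delta_{n+1}<\delta\le\delta_n$ we have $w_\delta(r)\ge w_{\delta_n}(r)$ and $\log(1/\delta)<4K_2(n+1)$, which completes the proof. □

### 3.4 Compression Algorithm

A short formula can be found without visiting every pair of support points. We use the hierarchical partition of Greengard and Rokhlin (1987). An *operation* is an exact arithmetic operation, a comparison, or an evaluation of $\exp$, $\Phi$, $\Phi^{-1}$ or $\bar\Phi_\rho$.

**Proposition 8** *Let $\tilde g$ be the series in (1) restricted to $n_1$ consecutive values of $i$ and $n_2$ consecutive values of $j$, with the weights and nodes given. Let $0<\epsilon<1/2$ and $L=\log(2/\epsilon)$. A formula with $O(L^2)$ terms that is within $\epsilon$ of $\tilde g$ on $[-1,1]$ can be computed in $O((n_1+n_2)L^{C})$ operations.*

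Proof. The sum $\tilde g(0)$ factorizes, so we may replace the kernel by $\Delta_\rho=\bar\Phi_\rho-\bar\Phi_0$. It is enough to reach error $O(\epsilon)$. The total weight is at most one and $|\Delta_\rho(x,y)|\le v(x)v(y)$, so nodes outside $[-CL,CL]^2$ can be dropped. Changing the sign of $x$ or of $y$ turns $\Delta_\rho$ into $-\Delta_{-\rho}$, so we describe the first stage for the quadrant $x,y\ge0$.

Subdivide dyadically, stopping at a square $I\times I'$ once $\operatorname{dist}(I,I')\ge|I|$ or $|I|\le\epsilon$. There are $O(L)$ levels, and each interval occurs in $O(1)$ squares of its level. Hence $O((n_1+n_2)L)$ squares contain nodes, and only these need be formed.

On a square of the first kind, fix $y\in I'$. For complex $x$ within $|I|$ of the center of $I$, we have $\operatorname{Re}(x\pm y)^2\ge0$. Integrating (5) shows that $\Delta_\rho(x,y)$ is analytic in $x$ and bounded by $1/4$ there. It is therefore within $\epsilon$, on $I$, of a polynomial in $x$ of degree below $m=O(L)$. On a square of the second kind this holds with a constant, since $|\partial_x\Delta_\rho|\le1$. The same statements hold in $y$.

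For each marginal and each interval, replace the weights in that interval by at most $m$ positive weights with the same moments of orders $0,\dots,m-1$. Carathéodory elimination does this at a cost of $O(m^3)$ per point removed: among $m+1$ points, it moves the weights along a null vector of the moment equations until one vanishes. Replacing the two factors on each square in turn changes the total by $O(\epsilon)$ and leaves $O((n_1+n_2)L^3)$ terms.

Finally, apply the same elimination to the $O(L^2)$ functions in the proof of Proposition 2, with $\Delta$ in place of $G$ and $W=[-CL,CL]$. That proof applies because $|\Delta|\le1$ on the strip and $0\le\dot\Delta\le e^{-|s|/2}$ for real $s$. The Taylor coefficients follow from (5) by power-series arithmetic. □

## 4 The Mixed Problem

Let $F_2$ be continuous, so that $h_2=\Phi$. The summands of the mixed problem are the quantities $\mathbb E[\Phi(Z_2);Z_1>x]$, whose sum Avramidis (2011) evaluates by quadrature. With $Z'$ an independent standard normal,

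$$
\mathbb E[\Phi(Z_2);Z_1>x]=\mathbb P(Z_1>x,\ Z_2-Z'>0)=\bar\Phi_{\rho/\sqrt2}(x,0).
$$

Identities of this type are familiar from latent Gaussian models (Fan et al., 2017). Accordingly, a *mixed formula* is a function $c_0+\sum_{k=1}^wc_k\bar\Phi_{\rho/\sqrt2}(x_k,0)$ with arbitrary real $c_k$ and $x_k$. Define $w^{\mathrm m}_\delta$ like $w_\delta$, using mixed formulas.

**Proposition 9** *Let $F_2$ be continuous. For every non-degenerate $F_1$, $w^{\mathrm m}_\delta(r)\le C\log(1/\delta)$. If $F_1$ is Pareto($\alpha$), then $w^{\mathrm m}_\delta(r)\ge c(\alpha)\log(1/\delta)$ for all sufficiently small $\delta$.*

Proof. Equation (3) becomes $r(\rho)=\sqrt3\int G_{x,0}(\rho/\sqrt2)\,\nu_1(\mathrm dx)$. By (4), the terms of degree above $m$ in the integrand total at most $2^{-m/2}$. Apply Richter's theorem to $1,\beta_1,\dots,\beta_m$. Since $\nu_1(\mathbb R)\le C$, this gives $m+1$ terms with error at most $C2^{-m/2}$, proving the upper bound.

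For the lower bound, constants may depend on $\alpha$, and $p_i,z_i$ are as in Section 3.3. We use a squared annihilating polynomial, as in Gaussian quadrature; compare Darrow (2026, Theorem 3.1).

Suppose that $w^{\mathrm m}_\delta(r)\le w$, where $w\ge1$. Then some $w$-term mixed formula $S$ is within $\delta$ of $g$. As $\rho$ runs over $[0,1]$, the variable $\lambda=1/(2-\rho^2)$ increases from $1/2$ to $1$ with slope at most $2$, and

$$
\frac{\mathrm d}{\mathrm d\rho}\bar\Phi_{\rho/\sqrt2}(x,0)=\frac{\sqrt\lambda}{2\pi}e^{-\lambda x^2}.
$$

It follows that $|g''|\le1$. For $\rho>0$, $S''$ has the sign of $\sum_kc_k(1/2-\lambda x_k^2)e^{-\lambda x_k^2}$. By Rolle's theorem, this exponential polynomial has at most $2w-1$ zeros unless it vanishes identically. Lemma 3 now shows that

$$
R(\lambda)=\sum_ip_{i+1}e^{-\lambda z_i^2}-\sum_kc_ke^{-\lambda x_k^2}
$$

satisfies $|R|\le C\sqrt\delta$ on $[1/2,1]$, outside a set of measure at most $8w\sqrt\delta$.

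If $8w(2w+1)\sqrt\delta\ge1/4$, then $w\ge c\delta^{-1/4}$ and we are done. Otherwise, put $\tau=1/(8w)$ and choose $\lambda_0\in[1/2,3/4]$ so that the points $\lambda_0+j\tau$, $0\le j\le2w$, all avoid that set. Let $P(u)=\prod_k(u-e^{-\tau x_k^2})$ and write $P(u)^2=\sum_jq_ju^j$. Then $\sum_j|q_j|\le4^w$, so

$$
\sum_ip_{i+1}e^{-\lambda_0z_i^2}P(e^{-\tau z_i^2})^2=\sum_jq_jR(\lambda_0+j\tau)\le C4^w\sqrt\delta. \tag{10}
$$

Because $\phi(z)/\bar\Phi(z)\ge z$, for large $i$ we have $0<z_{i+1}^2-z_i^2\le2\log(\bar\Phi(z_i)/\bar\Phi(z_{i+1}))$, and the right side tends to zero. So there are a constant $B$ and indices $i_0,\dots,i_w$ with $z_{i_k}^2\in[B+2k,B+2k+1]$. Since $p_{i+1}\asymp\bar\Phi(z_i)^{\alpha/(\alpha-1)}$, these indices have $p_{i+1}e^{-\lambda_0z_i^2}\ge e^{-Cw}$.

The points $u_k=\exp(-\tau z_{i_k}^2)$ satisfy $|u_k-u_j|\ge c|k-j|/w$. As $P$ is monic of degree $w$,

$$
1=\sum_{k=0}^w\frac{P(u_k)}{\prod_{j\ne k}(u_k-u_j)}\le\frac{(2w/c)^w}{w!}\max_k|P(u_k)|\le e^{Cw}\max_k|P(u_k)|.
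$$

Thus the left side of (10) is at least $e^{-Cw}$, which gives $w\ge c\log(1/\delta)$. □

## 5 The Product-Moment Problem

Lemma 1 relies on the special form of ranks. For $r_{\mathrm L}$, the variation can be spread over many distant parts of the $s$-axis, and the worst-case count is exponentially larger.

We need a counting bound whose constant does not depend on where a formula is sampled. A function on $\mathbb R^k$ is *Pfaffian* if it belongs to a finite list of smooth functions in which every partial derivative of each member is a polynomial in the coordinates, that member and the earlier members. We use two known facts.

- The real field expanded by all such functions is o-minimal (Wilkie, 1999).
- A family of sets definable in an o-minimal structure and indexed by $k$ real parameters cuts out $O(M^k)$ subsets from any set of $M$ points. The constant depends only on the family (Aschenbrenner et al., 2016, Theorem 1.1).

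The function $(x,y,s)\mapsto\bar\Phi_{\tanh(s/2)}(x,y)$ is Pfaffian. Indeed, its $s$-derivative is (5), its $x$-derivative is $-\phi(x)\bar\Phi(y\cosh(s/2)-x\sinh(s/2))$, and its $y$-derivative is symmetric. These are built from polynomials by means of $\exp$, $1/\cosh$ and $\Phi$. Hence, for any $M$ pairs $(\rho,u)\in(-1,1)\times\mathbb R$, the inequalities $S(\rho)>u$ have at most

$$
C_wM^{3w+1} \tag{11}
$$

joint truth patterns as $S$ ranges over the $w$-term formulas.

**Proposition 10** *(i) For all marginals with finite positive variances, $w_\delta(r_{\mathrm L})\le1/\delta+1$.*

*(ii) For each $\delta$, there is a finitely supported distribution $F$ on the non-negative integers such that $F_1=F_2=F$ gives $w_\delta(r_{\mathrm L})\ge1/(6\delta)-1$.*

*(iii) If $q>2$ and $\mathbb E|X_k-\mathbb EX_k|^q\le(K\sigma_k)^q$ for $k=1,2$, where $0<\sigma_k<\infty$, then $w_\delta(r_{\mathrm L})\le C_q\log^2(K/\delta)$.*

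Proof. Part (i). Let $w=\lfloor1/\delta\rfloor+1$ and $b=(r_{\mathrm L}(1)-r_{\mathrm L}(-1))/w$, so that $b/2<\delta$. The function $r_{\mathrm L}$ is continuous and increasing, so we can choose $\rho_k$ with $r_{\mathrm L}(\rho_k)=r_{\mathrm L}(-1)+(k-\frac12)b$ for $1\le k\le w$. Put

$$
\chi_k(\rho)=\bar\Phi_\rho(x,\rho_kx)/\bar\Phi(x)=\mathbb P(Z_2>\rho_kx\mid Z_1>x).
$$

This function is non-decreasing, with values in $[0,1]$. Given $Z_1>x$, the ratio $Z_2/x$ tends to $\rho$ in probability as $x\to\infty$. Hence $\chi_k$ tends to the indicator of $\rho>\rho_k$, uniformly outside any neighborhood of $\rho_k$. The formula $r_{\mathrm L}(-1)+b\sum_k\chi_k$ therefore has uniform error at most $b/2+o(1)$, which is below $\delta$ for large $x$.

Part (ii). Let $m=\lceil1/(2\delta)\rceil-1$, so that $m\ge1$ and $\delta<1/(2m)$. Fix a small $\epsilon>0$. We choose $0<x_1<x_2<\cdots$ and $0=\rho_0<\rho_1<\cdots<1$ such that each $1/v(x_i)$ is an integer and

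$$
G_{x_i,x_i}(\rho_{i-1})\le\epsilon,\qquad G_{x_j,x_i}(1)\le\epsilon\ \ (j<i),\qquad G_{x_i,x_i}(\rho_i)\ge1-\epsilon. \tag{12}
$$

This is done inductively. The first condition holds for large $x_i$, because $\bar\Phi_\rho(x,x)\le\bar\Phi(x\sqrt{2/(1+\rho)})=o(\bar\Phi(x))$ for fixed $\rho\in[0,1)$. The second holds for large $x_i$, because $\bar\Phi(x)/v(x)\to0$. The third then holds for $\rho_i$ close to one, because $G_{x,x}(1)=1$.

For a set $I$ of $m$ positive integers, let $F_I$ be the law of $\sum_{i\in I}\mathbf 1\{Z_1>x_i\}/v(x_i)$. With both marginals equal to $F_I$,

$$
r_{\mathrm L}(\rho)=\sum_{i,j\in I}G_{x_i,x_j}(\rho)\Big/\sum_{i,j\in I}G_{x_i,x_j}(1).
$$

Each kernel is non-negative and non-decreasing on $[0,1]$. By (12), the denominator is within $m^2\epsilon$ of $m$, and the numerator at $\rho_l$ is within $m^2\epsilon$ of $|I\cap[1,l]|$. Take $\epsilon$ small enough in terms of $\delta$. Then any $S$ within $\delta$ of $r_{\mathrm L}$ satisfies

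$$
\Big|S(\rho_l)-\frac{|I\cap[1,l]|}{m}\Big|<\frac1{2m}\quad\text{for all }l.
$$

If $I\subset\{1,\dots,N\}$, the truth values of the $Nm$ inequalities $S(\rho_l)>(j-\frac12)/m$, for $l\le N$ and $j\le m$, therefore determine $I$.

Let $w$ be the largest value of $w_\delta(r_{\mathrm L})$ over all $I$, which is finite by part (i). By (11), $\binom Nm\le C_w(Nm)^{3w+1}$ for every $N$. Letting $N\to\infty$ gives $m\le3w+1$, so $w\ge1/(6\delta)-1$.

Part (iii). Standardize $h_k$. For $j\ge1$, monotonicity and Markov's inequality give $h_k(j)-h_k(-j)\le2K\bar\Phi(j)^{-1/q}$. Since $q>2$,

$$
\int e^{\ell(x)}\nu_k(\mathrm dx)\le2K\sum_{j\ge1}(1+j)\,v(j-1)\,\bar\Phi(j)^{-1/q}\le C_qK.
$$

Thus $\nu_1\times\nu_2$ has mass at most $C_qK^2$, and (6) gives $\dot r_{\mathrm L}\le C_qK^2e^{-|s|/2}$. The proof of Proposition 2 applies with these bounds in place of Lemma 1. □

## 6 Conclusion

We determined, up to constant factors, the worst-case number of summands needed to approximate Gaussian-copula correlations uniformly in $\rho$. The order is $\log^2(1/\delta)$ for the discrete rank problem, $\log(1/\delta)$ for the mixed rank problem, and $1/\delta$ for the product-moment problem with finite variances. The polynomial growth seen with heavy-tailed marginals in rank-correlation matching is therefore a cost of truncation, and reweighting removes it. For product moments, polynomial growth is unavoidable without a further assumption on the marginals.

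The lower bounds concern formulas that serve all targets, and they do not constrain a method that computes a single root by other means. We have not optimized the constants or tested the compression numerically. The marginal in Proposition 7 comes from a random construction, and we do not know whether two exact Pareto marginals also require order $\log^2(1/\delta)$ summands.
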